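# The Regret–Communication Trade-off in Distributed Online Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online linear quadratic (LQ) control, $m$ identical linear systems observe local time-varying costs and compete with the best centralized controller in hindsight. Chang and Shahrampour obtained individual regret $O(\sqrt T)$ over $T$ rounds, using every link in every round. We determine, up to logarithmic factors, the best regret attainable when each link carries only $S$ messages in expectation over the whole horizon. Under the same assumptions on the dynamics and costs, and for every $S$ above order $\log^4T$, we achieve regret $\tilde O(mD+m\sqrt{DT}/S)$ on any network of diameter $D$. Hence $O(\log^5T)$ messages per link already give regret $o(\sqrt T)$, and $\tilde O(\sqrt T)$ messages give regret $O(\log^2T)$. We also prove a lower bound for arbitrary controllers and arbitrary event-triggered protocols. It matches in $T$ and $S$ on every fixed network with at least three agents, and also in $m$ and $D$ on cycles and on a family of trees. Both bounds extend, and still match, when the costs have a given condition number.

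## I. Introduction

Online LQ control asks a controller to regulate a linear time-invariant (LTI) system whose quadratic costs are revealed only after each action [2]. Chang and Shahrampour [1] introduced a networked version in which each agent sees one summand of the cost but is judged on the whole sum. Their main theorem bounds every agent's regret by $O((1-\beta)^{-1/2}\sqrt T)$, where $1-\beta$ is the spectral gap of the network. Their algorithm sends $T$ messages over each link.

This paper shows that the regret and the communication can be reduced together, and identifies how far. Suppose each link may carry $S$ messages, where $S$ is at least of order $\log^4T$. Let $\mu\ge0$ bound the eigenvalues of the network-average cost from below; the setting of [1] corresponds to $\mu=0$. In the worst case over networks with $m$ agents and diameter $D$, the optimal regret is

$$
\tilde\Theta\left(mD+m\min\left\{\frac{\sqrt{DT}}{S},\ \frac{D}{\mu S^2}\right\}\right).\tag{1}
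$$

For the upper bound, the agents recompute a common controller at rare random times. They recover the loss caused by its staleness through corrections sampled at many time scales. For the lower bound, two groups of agents receive costs whose effects almost always cancel. Neither group can recognize the exceptions alone, and sudden increases in curvature limit the profit from detecting one.

### A. Related Work

**Distributed Online Control:** The result of [1] has been extended to unknown dynamics, with regret $\tilde O(T^{2/3})$ [3]. For known dynamics with convex costs and adversarial disturbances, the regret is $\tilde O(\sqrt T)$ [4], [5]. None of these works restricts communication. For a single system, polylogarithmic regret is known for strongly convex costs [6], and logarithmic regret for Riccati updates under a boundedness assumption [7].

**Decentralized Online Optimization:** For losses without memory and unrestricted communication, Wan et al. [8] give nearly optimal rates in the convex and strongly convex cases. Qiu et al. [9] obtain $O(\log^2T)$ regret for exp-concave losses.

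**Limited Communication and Switching:** Kanade et al. [10] study regret against communication for the experts problem. Wan et al. [11] give lower bounds $\Omega(T/\sqrt S)$ and $\Omega(T/S)$ for convex and strongly convex losses with $S$ communication rounds. Their hard instances are aligned with the communication times, whereas our times are random and hidden from the adversary. The closest trade-off we know is due to Sherman and Koren [12]. With $S$ switches, they obtain regret $O(\sqrt T+T/S)$ for convex losses and $\tilde O(1+T/S^2)$ for strongly convex losses, and show that the latter is tight for a restricted class of algorithms. Even that rate needs about $T^{1/4}$ switches to reach regret $\sqrt T$.

**Techniques We Build On:** We parametrize controllers by closed-loop responses, as in system level synthesis [13] and disturbance-action control [14]. The leader and log-determinant arguments are standard [15]. Communication triggered by the growth of a Gram matrix appears in [16], and sampling by online leverage scores in [17]. Our correction is a randomized telescoping sum in the sense of [18]. Comparing second moments across time scales is inspired by selective prediction [19], [20]. The lower bound uses the cut-and-paste property of protocols [21].

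## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_{\mathrm F}$ | Euclidean or spectral norm; Frobenius norm |
| $\langle X,Y\rangle_Z$, $\lVert X\rVert_Z^2$ | $\mathrm{Tr}(X^\top ZY)$ and $\mathrm{Tr}(X^\top ZX)$, for $Z\succeq0$ |
| $c$ | A positive absolute constant that may change between occurrences |
| $\tilde O,\tilde\Theta$ | Orders up to powers of $\log T$, for fixed system parameters |

### B. Distributed Online LQ Control

Agent $i\in[m]$ has state $x_{i,t}\in\mathbb R^d$, input $u_{i,t}\in\mathbb R^k$, and dynamics
$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t}.$$
The noises are independent $\mathcal N(0,W)$ vectors, and $A$, $B$ and $W\succ0$ are known. Initial states have mean zero and are independent of the noise. We choose $\lambda$ so that $\mathrm{Tr}(W)\le\lambda^2$ and $\mathbb E\|x_{i,1}\|^2\le\lambda^2$. Throughout, $p=d+k$ and $T\ge3$.

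After acting in round $t$, agent $i$ observes $Q_{i,t},R_{i,t}\succeq0$, each of trace at most $C$. As in [1], [2], the cost sequence is arbitrary but does not depend on the noise or on the agents' random choices. Write
$$L_{i,t}=\mathrm{diag}(Q_{i,t},R_{i,t}),\qquad L_t=\textstyle\sum_iL_{i,t}.$$
Let $\mu\ge0$ be a known number with $L_t\succeq m\mu I$ for all $t$. The choice $\mu=0$ is always valid.

**Centralized Benchmark:** For a gain $K$, let $J_T(K)=\mathbb E\sum_{t\le T}\|(x_t;u_t)\|^2_{L_t}$, where the system is run with $u_t=Kx_t$.

**Regret Definition:** For an algorithm $\mathcal A$, let $J^j_T(\mathcal A)=\mathbb E\sum_{t\le T}\|(x_{j,t};u_{j,t})\|^2_{L_t}$. The individual regret of agent $j$ is
$$\mathrm{Regret}^j_T(\mathcal A)=J^j_T(\mathcal A)-\inf_{K\in\Pi}J_T(K),$$
where $\Pi$ is the set of $(\kappa,\gamma)$-strongly stable gains, defined below.

**Network Structure:** The links form a strongly connected directed graph of diameter $D$. An undirected edge counts as two links. At the end of a round, an agent may send a message over any outgoing link, and the message arrives before the next round. An algorithm has *budget $S$* if, for every admissible cost sequence, each link carries at most $S$ messages in expectation.

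In [1], the graph is the support of a matrix $P$ satisfying $\sum_j|[P^r]_{ji}-1/m|\le\sqrt m\beta^r$. All entries of $P^r$ are positive once the right side is below $1/m$. Therefore $D\le1+\frac{3\log m}{2(1-\beta)}$.

### C. Strong Stability

**Definition 1** ([2])**.** Let $\kappa\ge1$ and $0<\gamma<1$. A gain $K$ is $(\kappa,\gamma)$-strongly stable if $\|K\|\le\kappa$ and $A+BK=\Xi\Omega\Xi^{-1}$, with $\|\Omega\|\le1-\gamma$ and $\|\Xi\|\|\Xi^{-1}\|\le\kappa$.

Such a gain satisfies $\|(A+BK)^h\|\le\kappa(1-\gamma)^h$. We fix any $K_0\in\Pi$ and set
$$\nu=2\kappa^4\lambda^2/\gamma,\qquad\Lambda=\log(\kappa T/\gamma),\qquad H=6\big(D+\lceil\Lambda/\gamma\rceil\big).$$

### D. Response Parametrization for LQ Control

A *response* is a matrix $\Phi=(\Phi^{[0]},\dots,\Phi^{[H-1]})$, with blocks $\Phi^{[h]}=(\Phi_x^{[h]};\Phi_u^{[h]})\in\mathbb R^{p\times d}$, such that
$$\Phi_x^{[0]}=W^{1/2}/\sqrt{2\nu},\qquad\Phi_x^{[h+1]}=A\Phi_x^{[h]}+B\Phi_u^{[h]},\qquad\Phi_u^{[h]}=K_0\Phi_x^{[h]}\ \text{ for }h\ge H/2.$$
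The same rules define $\Phi^{[h]}$ for $h\ge H$. Responses form an affine space $\mathcal S$. Let $\mathcal V=\mathcal S-\mathcal S$ and $\mathcal S_1=\{\Phi\in\mathcal S:\|\Phi\|_{\mathrm F}\le1\}$.

Agent $j$ can recover $\tilde w_{j,t}=\sqrt{2\nu}\,W^{-1/2}w_{j,t}$ from its own trajectory. Given responses $\Psi_s$, consider the control law
$$u_{j,t}=K_0x_{j,t}+\sum_{h=0}^{t-2}\big(\Psi^{[h]}_{t-h,u}-K_0\Psi^{[h]}_{t-h,x}\big)\tilde w_{j,t-h-1}.\tag{2}$$
Only the terms with $h<H/2$ can be nonzero. Under (2), the noise that enters the state in round $s$ is handled by $\Psi_s$ from then on. Put $\tilde\Psi_t=(\Psi_t^{[0]},\Psi_{t-1}^{[1]},\dots,\Psi_{t-H+1}^{[H-1]})$.

**Lemma 1.** Let $\Psi_s\in\mathcal S$, for $2-H\le s\le T$, be independent of the noise and initial states, with $\|\Psi_s\|_{\mathrm F}\le cT^2$. For every $K\in\Pi$ there is $\Phi^*\in\mathcal S_1$ such that the law (2) satisfies
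$$J_T^j-J_T(K)\le2\nu\,\mathbb E\sum_{t=1}^T\big(\|\tilde\Psi_t\|^2_{L_t}-\|\Phi^*\|^2_{L_t}\big)+c\,mC\nu H.$$

All proofs are in the Appendix.

## III. Algorithm and Theoretical Results

### A. Algorithm

The algorithm has a rate $\rho>0$ and a regularization weight $\alpha\ge4$. Divide time into $N=\lceil T/H\rceil$ *frames* of $H$ rounds, the last possibly shorter. Define
$$F_{i,n}=\frac1{2mCH}\sum_{t\in\text{frame }n}L_{i,t},\qquad F_n=\sum_iF_{i,n},\qquad M=\lceil\log_2(\alpha+N)\rceil.$$
Then $\mathrm{Tr}(F_n)\le1$. We first define the iterates, recursively in $n$, and then explain how the network computes them.

**Marks:** At the end of frame $n$, agent $i$ uses the matrix $Z_n$ in (3) below to compute
$$a_{i,n}=\mathrm{Tr}(Z_n^{-1}F_{i,n})+\frac1{m(\alpha+n)}.$$
It privately draws an exponential timer $\tau_{i,n}$ of rate $\rho a_{i,n}$. It also draws independent coins $\omega_{i,\ell,n}\sim\mathrm{Bernoulli}(2^{-\ell})$ for $\ell=0,\dots,M$.

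Frame $n$ is *$\ell$-marked* if $\min_i\tau_{i,n}\le2^\ell$. Given the past, this has probability $1-\exp(-\rho2^\ell a_n)$, where $a_n=\sum_ia_{i,n}$. Cutting $[N]$ after each $\ell$-marked frame produces the *$\ell$-intervals*, which refine the $(\ell-1)$-intervals. Let $s_\ell(n)$ be the first frame of the $\ell$-interval containing $n$.

An $\ell$-interval starting at frame $n+1$ is *active* if $\omega_{i,\ell,n}=1$ for the agent $i$ with the smallest timer in frame $n$. Intervals starting at frame 1 are inactive.

**Leader:** Set
$$Z_n=\alpha I+\sum_{r<s_0(n)}F_r,\qquad\Theta_n=\arg\min_{\Phi\in\mathcal S_1}\|\Phi\|^2_{Z_n}.\tag{3}$$
Both are constant on 0-intervals. We abbreviate $\langle\cdot,\cdot\rangle_{Z_n}$ and $\|\cdot\|_{Z_n}$ to $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$.

**Correction:** Let $v_n$ be the $\langle\cdot,\cdot\rangle_n$-orthogonal projection of $Z_n^{-1}F_n\Theta_n$ onto $\mathcal V$. Define
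$$X_{\ell,n}=\sum_{s_\ell(n)\le r<n}v_r,\qquad Y_{\ell,n}=X_{\ell-1,n}-X_{\ell,n}=\sum_{s_{\ell-1}(n)\le r<s_\ell(n)}v_r.$$
The matrix $Y_{\ell,n}$ is constant on each $\ell$-interval and vanishes on the first one. The iterate is
$$\Phi_n=\Theta_n-\delta_n,\qquad\delta_n=\sum_{\ell=1}^M\Big(2+\frac\ell M\Big)2^\ell\,\mathbf 1\{\text{the $\ell$-interval of $n$ is active}\}\,Y_{\ell,n}.\tag{4}$$
For $n\le0$, put $\Phi_n=\Theta_n=\Theta_1$ and $\delta_n=0$.

The reason for (4) is as follows. Freezing the leader over an interval loses at most $\|\sum_nv_n\|^2$, and subtracting the running sum of the $v_n$ would earn this back. The agents cannot afford to track that sum, so they split it into scales and sample each scale sparsely. The extra weight $\ell/M$ produces a gain at every scale, which pays for the sampling variance.

**Communication:** Fix a root and shortest-path trees into and out of it. After frame $n$, agent $i$ raises an *alarm* if there is a level $\ell$ such that $\tau_{i,n}\le2^\ell$ and either $\omega_{i,\ell,n}=1$ or the current $\ell$-interval is active.

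If nobody raises an alarm, then frame $n$ is not 0-marked and no active interval starts or ends. Thus $Z_{n+1}=Z_n$ and $\Phi_{n+1}=\Phi_n$, and nothing is sent. Otherwise frame $n+1$ contains a *session* of three passes to the root and back, each taking $2D$ rounds:

1. The first pass announces the alarm.
2. The second finds the smallest timer of frame $n$ and its owner's coins. It also finds the latest $\ell$-marked frame for each $\ell$.
3. The third computes $\sum_{r<s_\ell(n+1)}F_r$ for each $\ell$.

These are minima, maxima and sums of local quantities. A session therefore uses at most six messages per link, each containing $O(p^2M)$ numbers. Within a 0-interval, $v_r$ is a fixed linear function of $F_r$. Hence every agent knows $Z_{n+1}$, $\Phi_{n+1}$ and the active intervals before frame $n+1$ ends.

> **Algorithm 1: Online Distributed LQ Control with Sampled Corrections**
>
> **Require:** $A,B,W,K_0,\nu,C,m,T,H,\rho,\alpha$ and the two trees.
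>
> For $n=1,\dots,N$, each agent does the following.
> 1. Apply (2), with $\Psi_s=\Phi_{n-1}$ for the rounds $s$ of frame $n$.
> 2. Meanwhile, take part in the session if an alarm was raised after frame $n-1$.
> 3. Compute $Z_n$ and $\Phi_n$ from (3) and (4).
> 4. Draw the timer and coins, and raise an alarm if required.

No shared randomness is needed. The only optimization problem is (3), a convex quadratic program with one norm constraint.

### B. Theoretical Result: Regret Bound

**Theorem 2.** Let $S_0=p^{3/2}\Lambda^4$. There are absolute constants $c_0,c_1,c_2$ with the following property. Given $S\ge c_2S_0$, set $\vartheta=S_0/S$ and $\rho=S/(c_1p\Lambda^2)$. Set $\alpha=c_0(1+\vartheta\sqrt N)$ if $\mu\sqrt N\le\vartheta C$, and $\alpha=c_0$ otherwise. Then Algorithm 1 has budget $S$, and every agent $j$ satisfies
$$\mathrm{Regret}^j_T\le c\,mC\nu\left(p\Lambda H+\min\left\{\frac{S_0}{S}\sqrt{HT},\ \Big(\frac{S_0}{S}\Big)^2\frac{CH}{\mu}\right\}\right).$$
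For $\mu=0$, the second entry of the minimum is $+\infty$.

For a fixed system and network, with $\mu=0$, the comparison with [1] is as follows.

| | Messages per link | Individual regret |
|---|---|---|
| Main theorem of [1] | $T$ | $O(\sqrt T)$ |
| Theorem 2 | $O(\log^5T)$ | $O(\sqrt{T/\log T})$ |
| Theorem 2 | $T^a$, $0<a<1/2$ | $\tilde O(T^{1/2-a})$ |
| Theorem 2 | $\tilde O(\sqrt T)$ | $O(\log^2T)$ |

### C. Theoretical Result: Lower Bound

The next theorem allows nonlinear controllers, messages of unlimited length, shared randomness, and signaling through silence.

**Theorem 3.** Consider the system
$$A=\mathrm{diag}(0,\tfrac12),\qquad B=(1,0)^\top,\qquad W=\tfrac34I,$$
with $\mathcal N(0,I)$ initial states, $C=4$, $\kappa\ge1$ and $\gamma\le1/4$. Let $\mathcal G_1,\mathcal G_2$ be disjoint sets of $m_0$ agents each. Suppose each of these agents has distance at least $\Delta$ to agent $j$, where $\Delta$ is an integer with $1\le\Delta<T$. Let $\chi$ be the number of links that leave $\mathcal G_1$ or leave $\mathcal G_2$.

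For every $0<\mu\le m_0/m$ and every algorithm with budget $S\ge1$, there is a cost sequence with all $L_{i,t}\succeq\mu I$ on which
$$\mathrm{Regret}^j_T\ge c\,m_0\left(\Delta+\min\left\{\frac{\sqrt{\Delta T}}{\chi S\log T},\ \frac{m_0\Delta}{m\mu(\chi S\log T)^2}\right\}\right).$$

Taking $\mu$ small enough gives the lower bound for the positive definite costs of [1].

## IV. Examples

We compare the two theorems on the system of Theorem 3, with $S\ge c_2S_0$, $T>D$ and $\mu\le m_0/m$.

**Any Fixed Network:** For $m\ge3$ and any agent $j$, let $\mathcal G_1,\mathcal G_2$ consist of one other agent each, and take $\Delta=1$. The minimax regret of every agent is then
$$\tilde\Theta\big(1+\min\{\sqrt T/S,\ 1/(\mu S^2)\}\big).$$
In the setting of [1], polylogarithmic regret therefore requires $\sqrt T$ messages per link, up to logarithmic factors, and that many suffice.

**Cycles:** Let $\mathcal G_1,\mathcal G_2$ be two arcs opposite $j$. We can take $m_0=\Theta(m)$, $\Delta=\Theta(D)$ and $\chi=4$. Thus (1) holds, including its dependence on $m$ and $D$.

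**Prescribed Size and Diameter:** For $4\le D\le m/2$, take a path of length $D-2$ starting at $j$. Join its far end to the centers of two equal stars, and to one extra leaf if parity requires it. This tree has diameter $D$. The stars give $m_0=\Theta(m)$, $\Delta=D-1$ and $\chi=2$, so (1) holds again.

## V. Conclusion

Once the budget $S$ exceeds order $\log^4T$, the optimal regret of distributed online LQ control on a fixed network of at least three agents is $\tilde\Theta(1+\sqrt T/S)$. The guarantee concerns expected cost and expected communication, for costs fixed in advance. Unlike the gossip method of [1], our algorithm uses spanning trees and disturbance feedback. We have not optimized the logarithmic factors or the dependence on the dimension. Smaller budgets, and the exact dependence on $m$ in densely connected networks, remain open.

## Appendix

### Proof of Lemma 1

Induction on $t$ in (2) gives
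$$(x_{j,t};u_{j,t})=(I;K_0)(A+BK_0)^{t-1}x_{j,1}+\sum_{h=0}^{t-2}\Psi^{[h]}_{t-h}\tilde w_{j,t-h-1}.$$
Given the responses, these summands are uncorrelated, and each $\tilde w$ has covariance $2\nu I$. Since $\|L_t\|\le mC$, the initial state contributes at most $mC\nu$ to $J_T^j$.

For $h\ge H$, we have $\|\Psi_s^{[h]}\|_{\mathrm F}^2\le2\kappa^4(1-\gamma)^{2h-H}\|\Psi_s\|_{\mathrm F}^2$. Because $\gamma H\ge6\Lambda$, these blocks contribute at most $c\,mC\nu T^5\kappa^4e^{-\gamma H}/\gamma\le c\,mC\nu$. Hence
$$J^j_T\le2\nu\,\mathbb E\sum_t\|\tilde\Psi_t\|^2_{L_t}+c\,mC\nu.$$

Let $\Phi^*$ be the response with $\Phi_u^{*[h]}=K\Phi_x^{*[h]}$ for $h<H/2$. For these $h$, we have $\|\Phi^{*[h]}\|^2_{\mathrm F}\le\frac\gamma2(1-\gamma)^{2h}$. For larger $h$, the same bound holds with an extra factor $\kappa^2$. Thus $\|\Phi^*\|_{\mathrm F}^2\le\frac12+\frac12\kappa^2e^{-\gamma H}\le1$.

The expected cost of $K$ in round $t$ is at least $2\nu\sum_{h<\min(H/2,\,t-1)}\|\Phi^{*[h]}\|^2_{L_t}$. Summing over $t$ gives
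$$J_T(K)\ge2\nu\sum_t\|\Phi^*\|_{L_t}^2-mC\nu\big(1/\gamma+T\kappa^2e^{-\gamma H}\big).$$
The last bracket is at most $H$, which proves the lemma. ∎

### Proof of Theorem 2

We assume $\alpha\ge4$ and $\rho\ge14\Lambda$, and fix the constants at the end. Since $\vartheta\le1$, we have $\alpha\le2c_0T$ and $M\le c\Lambda$. Put $\Psi_s=\Theta_1$ for $s\le0$.

**Basic estimates.** For $F\succeq0$, the bound $\|\Theta_n\|_{\mathrm F}\le1$ gives
$$\|Z_n^{-1}F\Theta_n\|_n^2\le\|F^{1/2}Z_n^{-1}F^{1/2}\|\;\mathrm{Tr}(\Theta_n^\top F\Theta_n)\le\mathrm{Tr}(Z_n^{-1}F)\,\mathrm{Tr}(F).\tag{5}$$
From this and the definitions,
$$\|v_n\|_n^2\le a_n\le2/\alpha,\qquad F_n\preceq a_nZ_n,\qquad\langle\Theta_n,E\rangle_{F_n}=\langle v_n,E\rangle_n\quad(E\in\mathcal V).\tag{6}$$
In particular, $\|\Phi_n\|_{\mathrm F}\le1+3\cdot2^{M+1}N\le cT^2$, so Lemma 1 applies. With $\bar L_t=L_t/(2mCH)$, it gives
$$J_T^j-J_T(K)\le4mC\nu H\,(\mathbb E\mathcal R+c),\qquad\mathcal R=\sum_t\big(\|\tilde\Psi_t\|^2_{\bar L_t}-\|\Phi^*\|^2_{\bar L_t}\big).\tag{7}$$

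The quantities $Z_n,a_n,v_n,X_{\ell,n},Y_{\ell,n}$ are determined by the timers of the frames before $n$. The coins are independent of all timers. Write $\mathbb E_\omega$ for expectation over the coins alone.

For an $\ell$-interval $I$, put $v_I=\sum_{n\in I}v_n$. Let $Y_I$ and $\|\cdot\|_I$ be the common values of $Y_{\ell,n}$ and $\|\cdot\|_n$ on $I$. Define
$$V_\ell=\sum_{\ell\text{-intervals }I}\|v_I\|_I^2,\qquad U_\ell=\sum_{\ell\text{-intervals }I}\|Y_I\|_I^2,\qquad\bar V=\frac1M\sum_{\ell=0}^{M-1}V_\ell.$$

**A good event.** Let $\mathcal E$ be the event that, for every $\ell$, each run of consecutive frames with no $\ell$-mark satisfies
$$\sum_{r\in\text{run}}a_r\le\frac{7\Lambda}{\rho2^\ell}.\tag{8}$$
For fixed $s$ and $\ell$, the product $\prod_{r=s}^n\exp(\rho2^\ell a_r)\mathbf 1\{r\text{ is not $\ell$-marked}\}$ is a nonnegative martingale of mean one. The maximal inequality and a union bound give $\Pr(\mathcal E^c)\le N(M+1)e^{-7\Lambda}\le cT^{-5}$.

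The following facts hold on $\mathcal E$.

(a) Each 0-interval $I$ has $\sum_{n\in I}a_n\le\frac12+\frac12=1$, by (8) and (6). Its costs therefore increase $Z$ by at most a factor of two. In particular,
$$Z_n\preceq Z_{n+1}\preceq2Z_n,\qquad\alpha I+\sum_{r<n}F_r\preceq2Z_n.$$

(b) If $G\succeq0$ has trace at most 1, then $\log\det(I+G)\ge\mathrm{Tr}(G)/2$. Apply this to $G=Z^{-1/2}(\sum_nF_n)Z^{-1/2}$ on each 0-interval and telescope. Adding $\sum_n(\alpha+n)^{-1}$ gives
$$\sum_na_n\le(2p+1)\log(1+N/\alpha)\le3p\Lambda.$$

(c) Every frame is $M$-marked, since $a_n\ge2^{-M}$ would otherwise contradict (8). Hence $X_{M,n}=0$ and $V_M=\sum_n\|v_n\|_n^2\le3p\Lambda$.

(d) The frames summed in $Y_{\ell,n}$ have no $(\ell-1)$-mark. Each has $a_r\ge1/(\alpha+n)$, so there are at most $(\alpha+n)\sum_ra_r$ of them. Cauchy–Schwarz, (6) and (8) give
$$\|Y_{\ell,n}\|_n^2\le(\alpha+n)\Big(\sum_ra_r\Big)^2\le\frac{196\Lambda^2(\alpha+n)}{\rho^24^\ell}.$$

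(e) We have
$$(\alpha+n)a_n\le1+\frac{\alpha+n}{\lambda_{\min}(Z_n)}\le\Upsilon:=\min\{2+N/\alpha,\ 5C/\mu\}.$$
The first entry follows from $Z_n\succeq\alpha I$. For the second, complete frames satisfy $F_r\succeq\frac\mu{2C}I$, and $\mu\le C$. So (a) gives $\lambda_{\min}(Z_n)\ge(\alpha+n)\mu/(4C)$.

**Decomposition.** For $t$ in frame $n$, write $\tilde\Psi_t-\Theta_n=-\delta_n+(\tilde\Psi_t-\Phi_n)$. Expanding the square gives
$$
\begin{aligned}
\mathcal R={}&\underbrace{\sum_n\big(\|\Theta_n\|^2_{F_n}-\|\Phi^*\|^2_{F_n}\big)}_{\mathcal R_1}\ \underbrace{-\,2\sum_n\langle v_n,\delta_n\rangle_n}_{\mathcal R_2}\\
&+\underbrace{2\sum_{n,t}\langle\Theta_n,\tilde\Psi_t-\Phi_n\rangle_{\bar L_t}}_{\mathcal R_3}+\underbrace{\sum_{n,t}\|\tilde\Psi_t-\Theta_n\|^2_{\bar L_t}}_{\mathcal R_4},
\end{aligned}
$$
where $t$ ranges over frame $n$. Each block of $\tilde\Psi_t$ is the corresponding block of $\Phi_{n-1}$ or of $\Phi_{n-2}$, and the choice is deterministic. We bound the four terms on $\mathcal E$.

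**(I) The term $\mathcal R_1$.** Take a 0-interval $I$ with matrix $Z$ and leader $\Theta$. Let $Z'=Z+\sum_{n\in I}F_n$, let $\Theta'$ minimize $\|\cdot\|_{Z'}^2$ over $\mathcal S_1$, and put $E=\Theta'-\Theta$. Optimality of $\Theta$ gives $\langle\Theta,E\rangle_Z\ge0$. By (6),
$$0\ge\|\Theta'\|^2_{Z'}-\|\Theta\|^2_{Z'}\ge2\langle v_I,E\rangle_Z+\|E\|_Z^2\ge-\|v_I\|_Z^2.$$
It follows that $\|E\|_Z\le2\|v_I\|_Z$ and
$$\sum_{n\in I}\|\Theta\|^2_{F_n}\le\|\Theta'\|_{Z'}^2-\|\Theta\|_Z^2+\|v_I\|^2_Z.$$
Sum over $I$, and compare the final minimizer with $\Phi^*\in\mathcal S_1$. This yields
$$\mathcal R_1\le\alpha+V_0,\qquad\sum_{n<N}\|\Theta_{n+1}-\Theta_n\|_n^2\le4V_0.\tag{9}$$

**(II) The term $\mathcal R_2$.** Summation by parts and (c) give
$$\bar\delta_n:=\mathbb E_\omega\delta_n=\sum_{\ell=1}^M\Big(2+\frac\ell M\Big)Y_{\ell,n}=2X_{0,n}+\frac1M\sum_{\ell=0}^{M-1}X_{\ell,n}.\tag{10}$$
Expanding each $\|v_I\|_I^2$ shows that $2\sum_n\langle v_n,X_{\ell,n}\rangle_n=V_\ell-V_M$. Therefore
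$$\mathbb E_\omega\mathcal R_2=-2V_0-\bar V+3V_M.\tag{11}$$

**(III) The term $\mathcal R_3$.** Put $\bar\Phi_n=\Theta_n-\bar\delta_n$ and $\psi_n^2=\sum_{r=1}^2\|\bar\Phi_{n-r}-\bar\Phi_n\|_n^2$. For $t$ in frame $n$, we have $\|\mathbb E_\omega(\tilde\Psi_t-\Phi_n)\|_n\le\psi_n$. By (5) and Cauchy–Schwarz,
$$\mathbb E_\omega\mathcal R_3\le2\sum_n\psi_n\sum_t\sqrt{\mathrm{Tr}(Z_n^{-1}\bar L_t)\,\mathrm{Tr}(\bar L_t)}\le2\sum_n\psi_n\sqrt{a_n}.$$
The increment $X_{\ell,n+1}-X_{\ell,n}$ equals $v_n-v_I$ if an $\ell$-interval $I$ ends at $n$, and equals $v_n$ otherwise. Thus $\sum_{n<N}\|X_{\ell,n+1}-X_{\ell,n}\|_n^2\le2V_M+2V_\ell$.

Together with (9), (10) and (a), this gives $\sum_n\psi_n^2\le c(V_0+\bar V+V_M)$. Young's inequality, (b) and (c) now yield
$$\mathbb E_\omega\mathcal R_3\le\tfrac14(V_0+\bar V)+c\,p\Lambda.\tag{12}$$

**(IV) The term $\mathcal R_4$.** By (6), $\mathcal R_4\le\sum_na_n\sum_{r=1}^2\|\Phi_{n-r}-\Theta_n\|_n^2$. Different levels use independent coins, so
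$$\mathbb E_\omega\|\delta_n\|_n^2\le\|\bar\delta_n\|_n^2+9\sum_{\ell\ge1}2^\ell\|Y_{\ell,n}\|_n^2\le18\sum_{\ell\ge1}2^\ell\|Y_{\ell,n}\|_n^2.$$
The second step is Cauchy–Schwarz with $\sum_{\ell\ge1}2^{-\ell}\le1$. Set $a_n=0$ for $n>N$. Using (a), (9) and $a_n\le2/\alpha$, we get
$$\mathbb E_\omega\mathcal R_4\le\frac{cV_0}\alpha+c\sum_n(a_{n+1}+a_{n+2})\sum_{\ell\ge1}2^\ell\|Y_{\ell,n}\|_n^2.$$

Let $z(I)$ be the last frame of $I$, and put $o_z=a_z+a_{z+1}+a_{z+2}$. Then
$$\sum_{n\in I}(a_{n+1}+a_{n+2})\le2\sum_{n\in I,\ n<z(I)}a_n+2o_{z(I)}.$$
Hence there is an absolute constant $c_*$, independent of $c_0,c_1,c_2$, such that
$$\mathbb E_\omega\mathcal R_4\le c_*(V_0/\alpha+\mathcal P_1+\mathcal P_2),\tag{13}$$
where
$$\mathcal P_1=\sum_{\ell\ge1}2^\ell\sum_{n\text{ not $\ell$-marked}}a_n\|Y_{\ell,n}\|_n^2,\qquad\mathcal P_2=\sum_{\ell\ge1}\ \sum_{\ell\text{-intervals }I}2^\ell o_{z(I)}\|Y_I\|_I^2.$$

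The sum $\mathcal P_2$ accounts for costs that arrive before a correction can be withdrawn. Its terms with $2^\ell o_{z(I)}\le1/(4c_*M)$ total at most $\sum_\ell U_\ell/(4c_*M)$.

For the other terms we use (d). At most one interval of each level ends at a given frame $z$. The sum of $2^{-\ell}$ over the levels with $2^\ell o_z>1/(4c_*M)$ is at most $8c_*Mo_z$. By (b) and (e), these terms therefore total at most
$$\frac{cM\Lambda^2}{\rho^2}\sum_z(\alpha+z)o_z^2\le\frac{cM\Lambda^2}{\rho^2}\sum_n(\alpha+n)a_n^2\le\frac{c\,p\Lambda^4\Upsilon}{\rho^2}.\tag{14}$$

**(V) Combining the terms.** Set $c_0=\max\{4,2c_*\}$. In the sum of (9), (11), (12) and (13), the coefficient of $V_0$ is then at most $1-2+\frac14+\frac12<0$. With (14), we obtain
$$\mathbb E_\omega\mathcal R\le\alpha+c\,p\Lambda+\frac{c\,p\Lambda^4\Upsilon}{\rho^2}-\frac34\bar V+c_*\mathcal P_1+\frac1{4M}\sum_{\ell=1}^MU_\ell+cT^5\mathbf 1_{\mathcal E^c}.\tag{15}$$
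This also holds outside $\mathcal E$, because $\mathcal R\le cT^5$ and $\bar V\le N^2$ always. We now take unconditional expectations over the timers.

Since $xe^{-x}\le1-e^{-x}$,
$$2^\ell a_n\Pr(n\text{ is not $\ell$-marked}\mid\text{past})\le\rho^{-1}\Pr(n\text{ is $\ell$-marked}\mid\text{past}).$$
Multiply by $\|Y_{\ell,n}\|_n^2$, which is determined by the past, and sum. Each $\ell$-interval contains at most one $\ell$-marked frame, so
$$\mathbb E\mathcal P_1\le\rho^{-1}\sum_{\ell=1}^M\mathbb EU_\ell.\tag{16}$$

Next put $y_n=\|X_{\ell-1,n}+v_n\|_n^2$, which is also determined by the past. The definitions give
$$U_\ell\le\sum_ny_n\mathbf 1\{n\text{ is $\ell$-marked but not $(\ell-1)$-marked}\},$$
$$V_{\ell-1}\ge\sum_ny_n\mathbf 1\{n\text{ is $(\ell-1)$-marked}\}.$$
With $x=\rho2^{\ell-1}a_n$, the two events have conditional probabilities $e^{-x}(1-e^{-x})$ and $1-e^{-x}$. Hence $\mathbb EU_\ell\le\mathbb EV_{\ell-1}$, and
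$$\sum_{\ell=1}^M\mathbb EU_\ell\le M\,\mathbb E\bar V.\tag{17}$$

Suppose $\rho\ge4c_*M$. By (16) and (17), the terms of (15) containing $\bar V$, $\mathcal P_1$ and $U_\ell$ have total expectation at most $(-\frac34+\frac14+\frac14)\mathbb E\bar V\le0$. Consequently,
$$\mathbb E\mathcal R\le\alpha+c\,p\Lambda+c\,p\Lambda^4\Upsilon/\rho^2.\tag{18}$$

**(VI) The budget and the parameters.** Call a triple $(i,\ell,n)$ *successful* if $\tau_{i,n}\le2^\ell$ and $\omega_{i,\ell,n}=1$. Given the past, this has probability at most $\rho a_{i,n}$.

Every session is caused by a successful triple or by the end of an active interval. Each active interval is started by its own successful triple. By (b) and the bound on $\Pr(\mathcal E^c)$, the expected number of messages on a link is therefore at most
$$12(M+1)\rho\,\mathbb E\sum_na_n\le c_1\rho p\Lambda^2$$
for a suitable absolute constant $c_1$. With our choice of $\rho$, the right side equals $S$. Choose $c_2\ge1$ large enough that $S\ge c_2S_0$ implies $\rho\ge\max\{14\Lambda,4c_*M\}$.

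Finally, $p\Lambda^4/\rho^2=c_1^2\vartheta^2$. If $\alpha=c_0(1+\vartheta\sqrt N)$, the first entry of $\Upsilon$ bounds (18) by $c(p\Lambda+\vartheta\sqrt N)$. If $\alpha=c_0$, the second entry bounds it by $c(p\Lambda+\vartheta^2C/\mu)$. The rule in the theorem selects the smaller of these two bounds. Substituting into (7) and using $H\sqrt N\le\sqrt{HT}+H$ completes the proof. ∎

### Proof of Theorem 3

We draw the cost sequence at random, independently of everything else, and bound the average regret from below. We may assume that the inputs of agent $j$ have finite second moments, since otherwise its regret is infinite.

**(I) Reduction to a scalar problem.** Every agent receives the cost $\mu I$ in every round. In rounds $t\ge2$, each agent of $\mathcal G_r$, for $r=1,2$, also receives the state cost
$$\begin{pmatrix}f_{r,t}&-g_{r,t}\\-g_{r,t}&1\end{pmatrix},\qquad g_{r,t}^2\le f_{r,t}\le2.$$
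These costs are admissible with $C=4$. Put $f_t=f_{1,t}+f_{2,t}$ and $g_t=g_{1,t}+g_{2,t}$.

Write $x_{j,t}=(x'_t,\xi_t)$ and $u_t=u_{j,t}$. The coordinate $\xi_t$ is uncontrolled and has law $\mathcal N(0,1)$. For any fixed cost sequence,
$$\mathbb E(x'_t)^2=\mathbb Eu_{t-1}^2+\tfrac34,\qquad\mathbb Ex'_t\xi_t=\tfrac12\mathbb Eu_{t-1}\xi_{t-1}.$$
For $|\theta|\le1/2$, the gain $K=(0,\theta)$ belongs to $\Pi$, because $\|A+BK\|\le3/4$. Canceling the terms that do not depend on the policy gives
$$\mathbb E\,\mathrm{Regret}^j_T\ge m_0\Big(\mathbb E\max_{|\theta|\le1/2}(G\theta-F\theta^2)-\Gamma\Big),\tag{19}$$
where
$$G=\sum_tg_t,\qquad F=\sum_tf_t+\frac{2m\mu T}{m_0},\qquad\Gamma=\mathbb E\sum_{t\ge2}\big(g_tu_{t-1}\xi_{t-1}-f_tu_{t-1}^2\big).$$

In this proof, frames have $\Delta$ rounds and start from round 2. There are $N=\lfloor(T-1)/\Delta\rfloor\ge1$ of them, and $T\le(N+1)\Delta$. Coefficients not specified below are zero. By the distance assumption, $u_{t-1}$ does not depend on the groups' costs in the frame containing $t$.

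**(II) The delay term.** In each frame, let $f_{1,t}=1$ and let $g_{1,t}$ be a fresh uniform sign, constant over the frame. Then $\Gamma\le0$, $F\le5N\Delta$, and $\mathbb E|G|\ge\Delta\sqrt{N/3}$ by Khintchine's inequality. Taking $\theta=\mathrm{sign}(G)/(10\sqrt{3N})$ in (19) gives average regret at least $m_0\Delta/60$.

**(III) The main construction.** Define
$$q=\frac1{30000\,\chi S\log T},\qquad b_*=\min\Big\{\sqrt N,\ \frac{qm_0}{m\mu}\Big\}.$$
It remains to prove a lower bound of $c\,m_0\Delta qb_*$. If $qb_*<2$, this follows from (II). Otherwise put $b=\lfloor b_*\rfloor$ and $\varepsilon=\sqrt{q/b}$, so that $b\ge b_*/2$ and $qb\ge1$.

Group the frames into $n_b=\lfloor N/b\rfloor\ge b$ *blocks* of $b$ frames. Throughout these blocks, both groups have the baseline $f_{r,t}=\varepsilon^2$. Independently for each block, draw a uniform sign $\sigma$ and one of two types.

- *Decoy*, with probability $1-q$. Set $g_{1,t}=\varepsilon\sigma$ and $g_{2,t}=-\varepsilon\sigma$ throughout the block.
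- *Live*, with probability $q$. Draw $\zeta$ from the geometric law on $\{1,2,\dots\}$ with parameter $1/b$. Set $g_{1,t}=g_{2,t}=\varepsilon\sigma$ in the first $\min(\zeta,b)$ frames of the block, and zero afterwards. If $\zeta\le b$, add 1 to $f_{1,t}$ in frame $\zeta$.

**(IV) The gain of the benchmark.** Let $R=qn_b\ge qb\ge1$. The baseline contributes $2R\Delta$ to $F$, and the added curvature contributes at most $R\Delta$ in expectation. Since $T\le2n_bb\Delta$ and $m\mu/m_0\le q/b$, the remaining term is at most $4R\Delta$. Thus $\mathbb EF\le7R\Delta$.

Write $G=2\varepsilon b\Delta Y$, where $Y$ is the sum over blocks of $\sigma\mathbf 1\{\text{live}\}\min(\zeta,b)/b$. These summands are independent, symmetric and bounded by one. Since $\Pr(\zeta\ge b/2)\ge1/2$, we have $s^2:=\mathbb EY^2\ge R/8\ge1/8$. Also $\mathbb EY^4\le3s^4+s^2\le11s^4$. Hölder's inequality gives $\mathbb E|Y|\ge s/\sqrt{11}\ge\sqrt R/10$.

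Hence $\mathbb E|G|\ge\Delta\sqrt{qbR}/5$. The choice $\theta=\mathrm{sign}(G)\sqrt{qb/R}/70$ yields
$$\mathbb E\max_{|\theta|\le1/2}(G\theta-F\theta^2)\ge\frac{qb\Delta}{700}.\tag{20}$$

**(V) The gain of the algorithm.** Fix a block. Condition on all noises, initial states and random seeds, and on the costs of the earlier blocks. The algorithm is now deterministic.

Call the block *quiet* if, under both decoy patterns, none of the $\chi$ links carries a message during the block. Each decoy pattern has probability at least $1/4$. So a block that is not quiet produces such a message with conditional probability at least $1/4$. The budget therefore implies
$$\mathbb E[\text{number of blocks that are not quiet}]\le4\chi S.\tag{21}$$

Suppose a quiet block is live with sign $\sigma$. Before frame $\zeta$, group $\mathcal G_1$ sees the costs of the decoy with sign $\sigma$, and group $\mathcal G_2$ sees those of the decoy with sign $-\sigma$. Agents outside the groups behave identically under the two decoys, because they hear from neither group. By induction on the rounds before frame $\zeta$, each group has the same view as in its own decoy and sends nothing out. In particular, the view of agent $j$ in these rounds does not depend on $\sigma$.

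Now take any block, and let $t$ lie in its $r$-th frame. We have $g_t=0$ outside the event $\{\text{live},\ \zeta\ge r\}$. On this event, the delay noted in (I) makes $u_{t-1}$ a number $u^\sigma$ depending only on $\sigma$. Also, $\zeta=r$ has conditional probability $1/b$. The conditional contribution of round $t$ to $\Gamma$ is thus at most
$$q\Pr(\zeta\ge r)\cdot\frac12\sum_{\sigma=\pm1}\Big(2\varepsilon\sigma u^\sigma\xi_{t-1}-\frac{(u^\sigma)^2}b\Big).$$
In a quiet block, $u^{+1}=u^{-1}$, so this is nonpositive. In any block, maximizing over $u^\sigma$ bounds it by $q\varepsilon^2b\,\xi_{t-1}^2=q^2\xi_{t-1}^2$.

For a standard Gaussian $\xi$, the facts $y_+\le4e^{y/4-1}$ and $\mathbb Ee^{\xi^2/4}=\sqrt2$ give $\mathbb E(\xi^2-4\log T)_+\le3/T$. Combining this with (21),
$$\Gamma\le q^2\big(4\log T\cdot b\Delta\cdot4\chi S+3\big)\le19q^2b\Delta\chi S\log T\le\frac{qb\Delta}{1400}.$$

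By (19) and (20), the average regret is at least $m_0qb\Delta/1400$, so some fixed cost sequence has at least this regret. Taking the better of this construction and the one in (II), and using $N\ge T/(2\Delta)$, proves the theorem. ∎
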